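# Differentially Private Sampling from a Mixture of Disagreeing Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Cooperative inference lets a server draw a synthetic dataset from diffusion models that $K$ clients have trained separately. In the framework of Hahn and Lee, privacy comes from private local training, which damages the samples. We show that, with a trusted server, the models can be trained without privacy, even when no majority of them is alike. Our sampler routes among the clients using a noisy copy of its own trajectory. For arbitrary models with bounded predictions, the dataset and all intermediate broadcasts are jointly $(\varepsilon,\delta)$-differentially private at the client level.

For accuracy, suppose that along every trajectory most clients have $m$ companions whose predictions are within total squared distance $D\ge1$ of their own. The companions are unknown and may depend on the trajectory. If $m\ge\widetilde\Omega(\sqrt D/\varepsilon)$, the sampler releases $\widetilde\Omega(\varepsilon^2Km/D)$ independent samples. Up to a small total variation error, they follow a mixture with the correct client weights and an average KL distortion of $\widetilde O(D)$. These bounds are independent of the dimension and logarithmic in the number of denoising steps. For polynomially small $\delta$ and high dimension, the number of samples is optimal up to logarithms among all private mechanisms, and no privately released model achieves the same accuracy.

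## 1 Introduction

Synthetic data can reduce the statistical heterogeneity that slows federated learning. Hahn and Lee [1] proposed generating such data without exchanging parameters. Each client trains a diffusion model, and a server combines their predictions, step by step, to sample from the mixture of the local distributions. Differential privacy (DP) is inherited from private local training. They report that this harms sample quality, and leave its improvement open.

Their proposal raises a basic question: what does cooperation gain? Without privacy, the server could choose one client at random and run its model, which samples the mixture exactly. The same is true when the local models are already private. Cooperation could offer more if the combination of many non-private models were itself private.

Heterogeneity makes this difficult. Averaging the predictions hides each client, but it steers the sample between the modes of the mixture. Weighting by likelihood recovers the modes, but independently trained models have different errors, and in high dimension these errors identify a single client. The server must separate clients whose data differ while continuing to average those that differ only by training error. It must do so online, because each iterate is broadcast before the next predictions arrive.

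We resolve this conflict and determine how large a private dataset the federation can produce.

- We introduce **routing on a noisy copy** of the trajectory. It interpolates between averaging and exact mixture sampling, preserves the mixture weights, and has a KL error that does not depend on how far apart the clients are.
- We make the **whole broadcast transcript private** for arbitrary bounded models, assuming a trusted server. If most clients have $m\ge\widetilde\Omega(\sqrt D/\varepsilon)$ companions within squared distance $D\ge1$, we obtain $\widetilde\Omega(\varepsilon^2Km/D)$ samples with KL distortion $\widetilde O(D)$, up to a small total variation error.
- We prove a **matching lower bound** for polynomially small $\delta$ in high dimension. It holds even for mechanisms that see all parameters, and it shows that a private dataset can be attainable when an equally accurate private model is not.

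## 2 Related Works

**Mixtures of Diffusion Models.** Du et al. [3] compose energy-parameterized models, and [1] uses the squared noise prediction as an approximate energy. Skreta et al. [4] track likelihoods along the sampling path; see also [5]. Our routing rule with no added noise is of this kind. Its analysis uses Duncan's information identity [6], in the spirit of Eldan's entropy-efficient decompositions [7].

**Private Sampling.** Raskhodnikova et al. [8] introduced private sampling from i.i.d. data, and Cheu and Nayak [9] studied multiple samples. Ghazi et al. [10] use a Gaussian's own noise for privacy and need $\widetilde\Theta(\sqrt d/\varepsilon)$ records for one sample. This corresponds to $m=K$ and $D\asymp d$ below. Cheng et al. [11] account for the privacy provided by diffusion noise with empirical denoisers. Afzali et al. [12] sample privately from non-private learners run on blocks of i.i.d. data.

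**Private Aggregation of Models.** PATE [13] aggregates teachers trained on disjoint data. The closest work to ours is Hot PATE [14], which permits heterogeneous teachers. It transfers, up to a constant factor, the token probabilities shared by $O(\varepsilon^{-1}\log(1/\delta))$ teachers. It also proposes charging only the contributing teachers, as in [15], and our factor $K/m$ gain follows the same principle. Applied to whole trajectories, its coordinated sampling needs overlap in total variation, which is $e^{-\Theta(D)}$ for Gaussians at squared distance $D$. Applied to individual steps, its guarantees must be composed over the steps. Our safeguards draw on stable reweighting [16, 17] and the sparse vector technique [18]. To our knowledge, no earlier method gives a dimension-free guarantee for heterogeneous mixtures of nearly singular models.

## 3 Preliminaries

Throughout, $C$ and $c$ are positive absolute constants that may change between lines.

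### 3.1 Diffusion Models

Client $i\in[K]$ holds class proportions $(\pi_{iy})_{y\in\mathcal Y}$ and a class-conditional diffusion model. The label set $\mathcal Y$ is finite, and unconditional models have $|\mathcal Y|=1$.

A reverse DDPM step [2] is Gaussian with a public variance. After subtracting the public part of its mean and rescaling, the sampler for class $y$ takes the form

$$\xi_k\mid\xi_{<k}\sim\mathcal N\big(b_{iy}(\xi_{<k}),I_d\big),\qquad k=1,\dots,T. \tag{1}$$

The generated sample is a public function of the trajectory $\xi$. We assume only that each $b_{iy}$ is measurable with $\|b_{iy}\|\le B$, as holds when denoised images are clipped. The bound $B$ affects only the server's running time.

Write $Q_{iy}$ for the law of $\xi$, and $Q_i=\sum_y\pi_{iy}Q_{iy}$. The target is

$$Q^\star=\frac1K\sum_iQ_i,$$

in which the pair $(i,y)$ has *weight* $\pi_{iy}/K$.

### 3.2 Privacy and Fidelity

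Two federations are neighbors if they differ in one client's model and class proportions. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(\mathcal D)\in E]\le e^\varepsilon\Pr[\mathcal M(\mathcal D')\in E]+\delta$ for all neighbors $\mathcal D,\mathcal D'$ and events $E$. This protects a client's entire dataset. We take $0<\varepsilon\le1$ and $0<\delta\le1/4$.

**Definition 3.1 (Faithful dataset).** A random dataset $(x_1,\dots,x_N)$ is $(\alpha,\Gamma)$-*faithful* if it can be coupled with some $(\tilde x_1,\dots,\tilde x_N)$ such that

$$\mathbb E\,\#\{n:x_n\ne\tilde x_n\}\le\alpha N,\qquad \mathrm{KL}\big(\mathrm{Law}(\tilde x)\,\|\,(Q^\star)^{\otimes N}\big)\le N\Gamma.$$

### 3.3 Heterogeneous Federations

Private samples cannot reproduce what only one client knows. The next definition measures how widely knowledge is shared.

**Definition 3.2 (Cover).** Let $\pi_{iy}>0$. Client $l$ is a *companion* of $(i,y)$ on the trajectory $\xi$ if

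$$\sum_{k=1}^T\|b_{ly}(\xi_{<k})-b_{iy}(\xi_{<k})\|^2\le D. \tag{2}$$

The pair is *covered* on $\xi$ if its companions satisfy $\sum_l\min\{1,\pi_{ly}/\pi_{iy}\}\ge m$. A federation is $(m,D,\alpha)$-*covered* if the pairs that are covered on every trajectory have total weight at least $1-\alpha$. The companions are *fixed* if, for each such pair, one set of companions works for all trajectories.

Under $Q_{iy}$, the left side of (2) has mean $2\,\mathrm{KL}(Q_{iy}\|Q_{ly})$. Thus $D$ is on the scale of the total score error, and it may be much larger than one.

For example, suppose that each class comes in several unobserved styles, such as images from different scanners. Suppose that each class–style combination is held by $m$ clients in equal proportion, and that each local model is within $D/4$, in the sense of (2), of the ideal sampler for its combination on every trajectory. This federation is $(m,D,0)$-covered, however different the classes and styles are. The definition also allows clients that vary continuously and form no clusters.

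## 4 Proposed Method

### 4.1 Routing on a Noisy Copy

We embed (1) in a process $(X_t)_{0\le t\le T}$ with $\xi_k=X_k-X_{k-1}$. The predictions are constant within a round: $b_{iy}(t)=b_{iy}(\xi_{<k})$ for $t\in(k-1,k]$.

Fix $\lambda\in(0,1]$. The server forms the noisy copy

$$U_t=\lambda X_t+\sqrt{1-\lambda^2}\,W'_t,$$

where $W'$ is an auxiliary Brownian motion. From it, the server computes

$$L_{iy}(t)=\exp\Big(\lambda\int_0^t\langle b_{iy},dU\rangle-\frac{\lambda^2}2\int_0^t\|b_{iy}\|^2ds\Big),\quad L_i=\sum_y\pi_{iy}L_{iy},\quad b_i=\frac{\sum_y\pi_{iy}L_{iy}b_{iy}}{L_i}. \tag{3}$$

If $X$ has drift $\sum_iL_ib_i/\sum_iL_i$, the normalized $L_i$ are the exact posterior of a hidden client observed through $U$. They are therefore martingales, and each client keeps its share on average.

Whenever the weighted clients disagree, $U$ reveals information about the hidden client and class. There are at most $\log(K|\mathcal Y|)$ nats to reveal, which limits the total disagreement. Clients at squared distance $D\ll\lambda^{-2}$, however, can hardly be distinguished through $U$, so they continue to be averaged.

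### 4.2 Private Cooperative Inference

Privacy must also hold for federations that are not covered. Fix an integer $m$ with $16\le m\le K$, and put $h=\lfloor m/16\rfloor$ and $\Lambda=\log(16N(T+1)/\delta)$.

**(A) Discounting isolated clients.** Let $F_t$ be the sum of the $K-h$ smallest values $L_i(t)$. Define

$$r_i(t)=\max_{s\le t}\frac{hL_i(s)}{F_s},\qquad \phi_i=\min\{1,(3-r_i)_+\},\qquad S=\sum_i\phi_iL_i. \tag{4}$$

We call client $i$ *exposed* once $r_i$ reaches $1$. Its discount begins at $r_i=2$, and it is removed at $r_i=3$.

**(B) Denoising.** With a Brownian motion $W$ independent of $W'$, the server runs

$$dX_t=\bar b_t\,dt+dW_t,\qquad \bar b=\frac1S\sum_i\phi_iL_ib_i, \tag{5}$$

where $\bar b=0$ if $S=0$. The drift is bounded, so Girsanov's theorem gives a unique weak solution.

**(C) Aborting.** The server monitors

$$H_t=\min\big\{s\ge0:\ \#\{i:r_i(t)>1+s\}\le hs\big\}. \tag{6}$$

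This process starts at zero and is continuous and nondecreasing. It becomes large only when many clients are exposed.

> **Algorithm 1: Private cooperative inference**
>
> **Require:** $\lambda,m,N,\delta$. Each client sends its class proportions to the server.
>
> For each of $N$ independent trajectories, in parallel:
> 1. Draw independent Laplace variables $\zeta_0,\dots,\zeta_T$ of scale $1/(16\Lambda)$.
> 2. For $k=1,\dots,T$:
>    - Collect $b_{iy}(\xi_{<k})$ for all pairs with $\pi_{iy}>0$.
>    - Run (3)–(6) on $(k-1,k]$.
>    - If $H_k+\zeta_k\ge1/4+\zeta_0$, broadcast $\bot$ and abort this trajectory. Otherwise broadcast $\xi_k$.
> 3. Return $\xi$, or $\bot$ if the trajectory was aborted.

As in [1], there are $T$ rounds and no network parameters are exchanged. Appendix B replaces (5) by a polynomial-time Euler scheme that needs no further client queries.

### 4.3 Theoretical Analysis

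All proofs are in Appendix A. We first describe the output for arbitrary models.

Let $\mathbb P$ be the law of (5), run without aborting. Let $Z$ be the exponential in (3) with $\bar b$ in place of $b_{iy}$. Define a *planted law* $\mathbb Q$ as follows. Draw a pair $(J,Y)$ according to its weight, and then draw the path from the law with density $L_{JY}(T)/Z_T$ with respect to $\mathbb P$.

**Lemma 4.1 (Preservation of the mixture).** *For any federation, let $p=\mathbb Q(J\text{ is ever exposed})$. There are laws $\widetilde Q_{iy}$ with*

$$\sum_{i,y}\frac{\pi_{iy}}K\,\mathrm{KL}(\widetilde Q_{iy}\|Q_{iy})\le\frac{(1-\lambda^2)^2}{\lambda^2}\log(K|\mathcal Y|) \tag{7}$$

*such that the law $\nu$ of each output satisfies $\mathrm{TV}(\nu,\widetilde Q)\le17p+\delta$, where $\widetilde Q=\sum_{i,y}\frac{\pi_{iy}}K\widetilde Q_{iy}$.*

The weights in $\widetilde Q$ are exact. This is stronger than a bound on $\mathrm{KL}(\widetilde Q\|Q^\star)$, which could hold even if all well-separated modes but one were lost.

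It remains to bound $p$. If $q_i$ is the density of $Q_i$, let

$$\Phi_m=\frac1K\int\max_{|I|=m}\sum_{i\in I}q_i(\xi)\,d\xi.$$

This is the share of the mixture supplied by the $m$ locally most likely clients.

**Theorem 4.2 (Fidelity).**

*(a) Suppose that the federation is $(m,D,\alpha)$-covered, with $0<\alpha\le1$. Put $\ell=\log(2K/(m\alpha))$, or $\ell=\log(2/\alpha)$ if the companions are fixed. Choose $\lambda^{-2}=1+8D\ell$. Then $\mathrm{TV}(\nu,\widetilde Q)\le102\alpha+\delta$, and the left side of (7) is at most*

$$\Gamma=8D\ell\log(K|\mathcal Y|).$$

*The same holds if each of the covered pairs is covered only outside a set of $Q_{iy}$-probability $e^{-(\Gamma+1)/\alpha}$.*

*(b) For any federation, the choice $\lambda=1$ gives $\mathrm{TV}(\nu,Q^\star)\le34\Phi_m+\delta$.*

Part (b) applies when the learned distributions overlap. Part (a) applies even when they are nearly mutually singular. In (a), the uncovered pairs may have arbitrary models.

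### 4.4 Privacy Guarantee

**Theorem 4.3 (Privacy of the transcript).** *Let $G=\lambda^{-2}+\Lambda^2$. If*

$$m\ge\frac{C\sqrt G\,\log(1/\delta)}{\varepsilon}\qquad\text{and}\qquad N\le\frac{c\,\varepsilon^2Km}{G\log(1/\delta)}, \tag{8}$$

*then all broadcasts of Algorithm 1, including the abort times, are jointly $(\varepsilon,\delta)$-DP. No cover assumption is needed.*

The product $Km$ has a simple source. A client's routing weight is comparable to a martingale that starts at $1/K$ and is cut off at order $1/m$. Its expected quadratic variation is therefore $O(1/(Km))$. Multiplied by $\lambda^{-2}$, that variation is the client's direct privacy cost for an entire trajectory. The proof must also control the client's indirect effect on the discounts of the others.

**Corollary 4.4 (Size of the private dataset).** *Choose $\lambda$ as in Theorem 4.2(a), and suppose that (8) holds with $G=1+8D\ell+\Lambda^2$. Algorithm 1 is $(\varepsilon,\delta)$-DP on all federations. On every $(m,D,\alpha)$-covered federation, its $N$ independent outputs are $(102\alpha+\delta,\ 8D\ell\log(K|\mathcal Y|))$-faithful.*

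This follows from the two theorems and the convexity of KL divergence.

## 5 Optimality

Call a federation a *Gaussian $(m,D)$-federation* if $T=|\mathcal Y|=1$, so that $Q_i=\mathcal N(\mu_i,I_d)$, and its clients split into groups of size at least $m$ whose means have diameter at most $\sqrt D$. It is $(m,D,0)$-covered with fixed companions.

**Theorem 5.1 (Lower bound).** *Let $N,D,\Gamma\ge1$, $\delta\le(8KN(\Gamma+D))^{-3}$ and $\varepsilon^{-1}\log(1/\delta)\le m\le K$. There are $d=O(N(\Gamma+D)+\log K)$ and $B=O(K\sqrt d)$ for which the following holds. If an $(\varepsilon,\delta)$-DP mechanism outputs a $(1/80,\Gamma)$-faithful dataset of size $N$ on every Gaussian $(m,D)$-federation, then*

$$N\le\frac{C\varepsilon^2Km}{D\log(1/\delta)}\qquad\text{and}\qquad m\ge\frac{c\sqrt{D\log(1/\delta)}}{\varepsilon}. \tag{9}$$

*If also $D\ge C\log(2K)$, then $\Gamma\ge cD$.*

**Tightness.** In this range, the dataset size, the number of companions and the distortion in Corollary 4.4 are all optimal up to logarithms. For fixed companions, a small constant $\alpha$, $D\ge\Lambda^2$ and $m$ as in (8), the two bounds on $N$ agree up to a constant:

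$$N=\Theta\!\left(\frac{\varepsilon^2Km}{D\log(1/\delta)}\right).$$

**Datasets versus models.** A privately released model can be sampled any number of times at no further privacy cost. Suppose it were within total variation $1/80$ of a law whose KL divergence from $Q^\star$ is at most $\Gamma$, both in expectation. Then $N=CK^2$ samples from it would be faithful, contradicting (9). So no such model exists for the $\delta$ and $d$ that Theorem 5.1 associates with this $N$. The conclusion covers client-level private training, whether local or federated. Corollary 4.4 holds in every dimension.

## 6 Limitation and Discussion

The server sees raw predictions and must be trusted. The guarantee protects a client against the other clients and against users of the dataset. Private local training, as in [1], also protects against the server.

The method needs many clients. Theorem 5.1 shows that this is unavoidable in the worst case. With few silos, one can train separate models on disjoint shards and obtain record-level privacy, at the price of weaker models.

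The cover assumption is stronger than an average score-matching bound, since it must hold outside exponentially unlikely trajectories. The parameters $m$ and $D$ are chosen in advance. A wrong choice can harm fidelity but cannot harm privacy. We have not optimized constants or run experiments.

## 7 Conclusion

A trusted server can sample privately from a mixture of non-private, disagreeing diffusion models by routing on a noisy copy of its trajectory. When most clients have $m\ge\widetilde\Omega(\sqrt D/\varepsilon)$ companions within squared distance $D$, it obtains about $\varepsilon^2Km/D$ samples. For polynomially small $\delta$ and high dimension, this is optimal up to logarithms, and cooperative inference achieves an accuracy that no private model can.

## Appendix A: Proofs

### A.1 Technical Lemmas

We use three standard facts.

- **(F1)** Suppose that $dX=v\,dt+dW$, where $v$ is bounded and adapted to a filtration in which $W$ is Brownian. Then the increments of $X$ have KL divergence at most $\frac12\mathbb E\int_0^T\|v-b_{iy}\|^2dt$ from $Q_{iy}$. This is Girsanov's theorem with data processing.
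- **(F2)** For probability measures $\mu,\mu'$ and an event $E$, we have $\mu(E)\le(\mathrm{KL}(\mu\|\mu')+1)/\log(1/\mu'(E))$.
- **(F3)** If $|\log(d\mu/d\mu')|\le a$, then $\mathbb E_\mu(d\mu/d\mu')^u\le e^{u(u+1)a^2/2}$ for $u\ge0$ [19].

Let $\tau$ be the first time that $H=1/2$, with $\tau=\infty$ if there is none, and put $\bar\tau=\tau\wedge T$.

Under $\mathbb P$, the process $\widetilde W=U-\lambda\int\bar b\,dt$ is Brownian. Since $dL_i=\lambda L_i\langle b_i,dU\rangle$, the process $M_i=L_i/(KZ)$ satisfies

$$dM_i=\lambda M_i\langle b_i-\bar b,d\widetilde W\rangle,\qquad M_i(0)=1/K. \tag{A1}$$

It is a martingale because the drifts are bounded. This also holds for a model outside the federation, evaluated on the same path.

**Lemma A.1.** *For $t\le\bar\tau$, at most $h/2$ clients have $r_i>3/2$, and*

$$F\le S\le4F,\qquad S\le KZ,\qquad \frac{L_i}{18F}\le M_i\le\frac{L_i}F.$$

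*Proof.* The first claim follows from $H\le1/2$. In particular $\phi_i=1$ for at least $K-h$ clients, so $S\ge F$. Each of the $h$ clients omitted from $F$ has $\phi_iL_i\le3F/h$, so $S\le4F$.

The $\phi_i$ are continuous and nonincreasing, and $S_0=K$. Put $dA=-\sum_iL_i\,d\phi_i/S$. Itô's formula gives $dS=\lambda S\langle\bar b,dU\rangle-S\,dA$, so $S=KZe^{-A}$. At most $h/2$ of the $\phi_i$ ever decrease. Each decreases by at most one in total, and only while $L_i/S\le3/h$. Hence $0\le A\le3/2$. The remaining claims follow from $M_i=e^{-A}L_i/S$ and $4e^{3/2}<18$. ∎

### A.2 Proof of Lemma 4.1

**The comparison laws.** Condition $\mathbb Q$ on $(J,Y)=(i,y)$. By Girsanov's theorem, $U$ has drift $\lambda b_{iy}$ and $X$ has drift $\bar b+\lambda^2(b_{iy}-\bar b)$. Run this process until $i$ is exposed, and afterwards give $X$ the drift $b_{iy}$. Let $\widetilde Q_{iy}$ be the law of the resulting increments.

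Before exposure $\phi_i=1$. By (F1), the left side of (7) is therefore at most

$$\frac{(1-\lambda^2)^2}2\,\mathbb E_{\mathbb Q}\int_0^T\phi_J\|b_{JY}-\bar b\|^2dt. \tag{A2}$$

Given the path up to time $t$, the posterior of $(J,Y)$ under $\mathbb Q$ is proportional to $\pi_{iy}L_{iy}(t)$. The vector $\bar b$ minimizes $v\mapsto\sum_{i,y}\phi_i\pi_{iy}L_{iy}\|b_{iy}-v\|^2$. So (A2) can only increase if we replace $\bar b$ by $b^*=\sum_iL_ib_i/\sum_iL_i$, and then $\phi_J$ by one.

Put $\bar L=\frac1K\sum_iL_i$, so that $d\bar L=\lambda\bar L\langle b^*,dU\rangle$. Then

$$\frac{\lambda^2}2\,\mathbb E_{\mathbb Q}\int_0^T\|b_{JY}-b^*\|^2dt=\mathbb E_{\mathbb Q}\log\frac{L_{JY}(T)}{\bar L(T)}\le\mathbb E_{\mathbb Q}\log\frac K{\pi_{JY}}\le\log(K|\mathcal Y|).$$

This proves (7).

**Comparison with the output.** Let $\mathcal G$ be the event that $J$ is never exposed and $H_T\le1/8$. For any event $E$ concerning $\xi$, the bound $S\le KZ$ gives

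$$\mathbb Q(E\cap\mathcal G)=\mathbb E_{\mathbb P}\Big[\mathbf 1_E\mathbf 1_{H_T\le1/8}\sum_{i:\,r_i(T)<1}\frac{L_i(T)}{KZ_T}\Big]\le\mathbb P(E,\ H_T\le1/8).$$

By construction, also $\mathbb Q(E\cap\mathcal G)\le\widetilde Q(E)$.

If $H_T\le1/8$ and all $|\zeta_k|<1/16$, the algorithm does not abort. The condition on the noise fails with probability at most $(T+1)e^{-\Lambda}\le\delta$. Hence $\mathrm{TV}(\nu,\widetilde Q)\le\mathbb Q(\mathcal G^c)+\delta$.

**Exposure of other clients.** Let $p'=\mathbb Q(J\text{ is never exposed},\ H_T>1/8)$. On this event, more than $h/8$ clients are exposed.

List the exposed clients as $j_1,j_2,\dots$ in order of exposure, breaking ties by index. When $j_k$ is exposed, $L_{j_k}=F/h$. At that time all clients outside $\{j_1,\dots,j_{k-1}\}$ have $L_i\le F/h$, so their total is at most $2F$. The posterior formula at this stopping time gives

$$\mathbb Q(J=j_k)\ge\frac1{2h}\,\mathbb Q\big(j_k\text{ exists},\ J\notin\{j_1,\dots,j_{k-1}\}\big).$$

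For $k\le\lfloor h/8\rfloor+1$, the right side is at least $p'/(2h)$. Summing over these $k$ gives $p\ge p'/16$. Thus $\mathbb Q(\mathcal G^c)=p+p'\le17p$. ∎

### A.3 Proof of Theorem 4.2

Put $n_i=\sum_l\min\{1,L_l/L_i\}$, so that $F\ge L_i(n_i-h)$. At the exposure time $\sigma_i$ we have $F=hL_i$, and hence

$$n_i(\sigma_i)\le2h. \tag{A3}$$

**Part (a).** The KL bound follows from (7), because $(1-\lambda^2)^2/\lambda^2\le\lambda^{-2}-1=8D\ell$. To bound $p$, define

$$n_{iy}=\sum_l\min\Big\{1,\frac{\pi_{ly}L_{ly}}{\pi_{iy}L_{iy}}\Big\}.$$

Since $\min\{L_i,L_l\}\ge\sum_y\min\{\pi_{iy}L_{iy},\pi_{ly}L_{ly}\}$, we have $n_i\ge\sum_y(\pi_{iy}L_{iy}/L_i)\,n_{iy}$. These coefficients are the posterior of $Y$ given $J=i$. By (A3) and Markov's inequality,

$$p\le2\,\mathbb Q\big(\sigma_J\le T,\ n_{JY}(\sigma_J)\le4h\big). \tag{A4}$$

Condition on $(J,Y)=(i,y)$. Then $\log(L_{ly}/L_{iy})=R_l-\frac12[R_l]$, where $R_l$ is a continuous martingale with $[R_l]_t=\lambda^2\int_0^t\|b_{ly}-b_{iy}\|^2ds$.

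Call $l$ *unlucky* if $R_l\le-1/2$ at some time when $[R_l]\le\lambda^2D$. The exponential martingale inequality bounds the probability of this by $e^{-1/(8\lambda^2D)}\le e^{-\ell}$. With probability at least $1-\alpha$, at most $m/2$ clients are therefore unlucky. For fixed companions, we instead apply Markov's inequality to their weighted sum in Definition 3.2. With probability at least $1-\alpha$, unlucky clients contribute at most half of that sum.

Couple $\mathbb Q$ with the comparison process of A.2 so that they agree until $\sigma_J$. The completed trajectory is covered for $(J,Y)$ with probability at least $1-2\alpha$. Here one $\alpha$ accounts for the uncovered pairs. The other accounts for the exceptional trajectories, by (F2) applied to the joint law of $(J,Y,\xi)$.

Suppose that both events hold and $\sigma_J\le T$. At time $\sigma_J$, every companion that is not unlucky has

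$$L_{lY}/L_{JY}\ge e^{-1/2-1/(16\ell)}>1/2,$$

since $\ell\ge\log2$. Thus $n_{JY}(\sigma_J)>m/4\ge4h$. By (A4), $p\le6\alpha$, and Lemma 4.1 completes the proof.

**Part (b).** For $\lambda=1$, the law of $\xi$ given $J=i$ is $Q_i$, and $\widetilde Q=Q^\star$. Moreover, $L_l(T)/L_i(T)=q_l(\xi)/q_i(\xi)$.

Given $J=i$, each $L_l/L_i$ is a martingale, so $n_i$ is a supermartingale. By (A3) and Markov's inequality, $p\le2\,\mathbb Q(n_J(T)\le4h)$.

On any path, at most $4h$ clients have $n_i(T)\le4h$. Indeed, the least likely of them has $n_i(T)$ at least as large as their number. Hence $\mathbb Q(n_J(T)\le4h)\le\Phi_{4h}\le\Phi_m$, and Lemma 4.1 applies. ∎

### A.4 Proof of Theorem 4.3

Replace client $1$ by a client indexed $0$, and use primes for quantities computed from this neighboring federation. We evaluate both federations on the same path $(X,W')$. Each $L_j$ and $b_j$ depends only on that path and on client $j$.

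The time $\tau$ and the martingales $M_j$ always refer to the unprimed federation. By (8), we may assume that $h\ge32$. Define

$$\theta_t=\min\Big\{1,\ \max_{s\le t}\frac{h\max\{L_0(s),L_1(s)\}}{F_s}\Big\},\qquad \mathcal B_t=\{j\ge2:\ 3/2<r_j(t)<4\}.$$

**Lemma A.2 (Sensitivity).** *For $t\le\bar\tau$:*

1. *$|F'-F|\le3\theta F/(2h)$ and $S'\ge F'$.*
2. *For $j\ge2$, $|\phi_j'-\phi_j|\le(8\theta/h)\,\mathbf 1\{j\in\mathcal B\}$.*
3. *$|H'-H|\le4\theta/h$.*

*Proof.* In either federation, at most $h/2+1\le h$ likelihoods exceed $3F/(2h)$. Capping all likelihoods at this value therefore changes neither trimmed sum. A trimmed sum is $1$-Lipschitz in each coordinate, so

$$|F'-F|\le\min\{\max(L_0,L_1),\,3F/(2h)\}\le3\theta F/(2h).$$

This holds at all earlier times too. Hence $r_j'/r_j$ and $r_j/r_j'$ are at most $1+2\theta/h$ for $j\ge2$.

If $r_j\le3/2$, then $\phi_j=\phi_j'=1$. If $r_j\ge4$, then $\phi_j=\phi'_j=0$. Otherwise $|r_j'-r_j|\le8\theta/h$. This proves claim 2. It also shows that at most $h/2+1\le h$ clients have $\phi_j'<1$, so $S'\ge F'$.

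For claim 3, suppose that $s\le3/4$ is feasible in (6) for one federation. A common client with score $r_j\le1+s$ there has score at most $1+s+4\theta/h$ in the other. The exchanged client can have a score above $1$ only if $\theta\ge1/2$. In that case, raising $s$ by $4\theta/h$ raises the permitted count by at least one. So $s+4\theta/h$ is feasible for the other federation. Apply this first with $s=H\le1/2$, and then with $s=H'\le5/8$. ∎

Define two increasing processes, started at zero and stopped at $\bar\tau$, by

$$dV=h\sum_{j\in\mathcal B_t}d[M_j],\qquad d\mathcal E=h^2\sum_{j\in\{0,1\}}\mathbf 1\Big\{\max_{s\le t}M_j(s)<\frac4h\Big\}\,d[M_j]+\theta^2\,dV.$$

**Lemma A.3 (Cost of one trajectory).** *We have*

$$\int_0^{\bar\tau}\|\bar b-\bar b'\|^2dt\le\frac{C\,\mathcal E_{\bar\tau}}{\lambda^2h^2},\qquad \mathbb E_{\mathbb P}\exp\Big(\frac{\mathcal E_{\bar\tau}+\theta_{\bar\tau}^2}{160}\Big)\le1+\frac{Ch}K.$$

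*Proof.* Since $\sum_{j\ge1}\phi_jL_j(b_j-\bar b)=0$,

$$S'(\bar b'-\bar b)=\phi_0'L_0(b_0-\bar b)-\phi_1L_1(b_1-\bar b)+\sum_{j\in\mathcal B}(\phi_j'-\phi_j)L_j(b_j-\bar b).$$

Lemmas A.1 and A.2 give $L_j/S'\le20M_j$ and $|\mathcal B|\le h/2$. They also show that $\phi_0'>0$ forces $M_0<4/h$ at all times so far, and likewise for $\phi_1$ and $M_1$. The first inequality now follows from Cauchy–Schwarz and (A1).

For the second, fix a stopping time $\sigma\le\bar\tau$. Each $r_j$ is nondecreasing, so $j$ belongs to $\mathcal B$ during a single interval. On that interval $0\le M_j\le4/h$. The part of the interval after $\sigma$ thus contributes at most $16/h^2$ to the expected quadratic variation of $M_j$, conditionally on its start. At most $h/2$ clients enter $\mathcal B$ before $\bar\tau$. Consequently,

$$\mathbb E[V_{\bar\tau}-V_\sigma\mid\mathcal F_\sigma]\le8,\qquad \mathbb E[\mathcal E_{\bar\tau}-\mathcal E_\sigma\mid\mathcal F_\sigma]\le16+16+8=40. \tag{A5}$$

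Next we bound the mean of $\mathcal E_{\bar\tau}$. Lemma A.1 and the maximal inequality for $M_0$ and $M_1$ give $\mathbb P(\theta_{\bar\tau}>x)\le36h/(Kx)$. Hence $\mathbb E\theta_{\bar\tau}^2\le72h/K$.

Write $\theta_t^2=\int_0^1\mathbf 1\{\theta_t^2\ge a\}\,da$, and apply (A5) at the first time that $\theta^2\ge a$. This gives $\mathbb E\int\theta^2dV\le8\,\mathbb E\theta_{\bar\tau}^2$. A martingale in $[0,4/h]$ with mean $1/K$ has expected quadratic variation at most $4/(hK)$. Altogether, $\mathbb E\,\mathcal E_{\bar\tau}\le Ch/K$.

For $k\ge2$, combine (A5) with the identity $\mathcal E_{\bar\tau}^k=k\int(\mathcal E_{\bar\tau}-\mathcal E_t)\,d(\mathcal E_t^{k-1})$. We obtain $\mathbb E\,\mathcal E_{\bar\tau}^k\le40k\,\mathbb E\,\mathcal E_{\bar\tau}^{k-1}$, and so $\mathbb E\,\mathcal E_{\bar\tau}^k\le k!\,40^{k-1}\mathbb E\,\mathcal E_{\bar\tau}$. Summing the exponential series gives $\mathbb Ee^{\mathcal E_{\bar\tau}/80}\le1+Ch/K$.

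Since $\theta\le1$, also $\mathbb Ee^{\theta_{\bar\tau}^2/80}\le1+Ch/K$. Convexity of the exponential completes the proof. ∎

**Proof of the theorem.** Modify the algorithm on both federations. It performs the usual test at integers $k<\tau$, and it aborts automatically at the first integer $k\ge\tau$.

By Lemma A.2 and monotonicity, both $H$ and $H'$ are at least $3/8$ from time $\tau$ onward. The modification therefore has no effect when all $|\zeta_k|<1/16$. On either federation, it changes the transcript of the $N$ trajectories with probability at most $N(T+1)e^{-\Lambda}=\delta/16$.

The modified transcript of one trajectory is a function of the path stopped at $\bar\tau$ and the abort index. We bound the privacy loss of this pair.

Given the stopped path, the tested values differ by at most $\Delta=4\theta_{\bar\tau}/h$. Shifting $\zeta_0$ by $\Delta$ and the noise of the triggering test by $2\Delta$ maps each outcome to the same outcome on the other federation. This is the sparse vector argument [18]. The log-likelihood ratio $\mathcal L^{\rm ab}$ of the abort index therefore satisfies

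$$|\mathcal L^{\rm ab}|\le a:=192\Lambda\theta_{\bar\tau}/h.$$

By Girsanov's theorem, the privacy loss of the pair is

$$\mathcal L=\int_0^{\bar\tau}\langle\bar b-\bar b',dW\rangle+\frac12\int_0^{\bar\tau}\|\bar b-\bar b'\|^2dt+\mathcal L^{\rm ab}.$$

Put $v=\int_0^{\bar\tau}\|\bar b-\bar b'\|^2dt+a^2$. Applying (F3) conditionally on the path, and then the exponential martingale identity, gives

$$\mathbb E\exp\big(u\mathcal L-u(u+1)v/2\big)\le1\qquad(u\ge0). \tag{A6}$$

Now index the independent trajectories by $n$. By Lemma A.3 and Chernoff's bound, with probability at least $1-\delta/4$,

$$\sum_{n=1}^Nv_n\le\frac{CG}{h^2}\Big(\frac{Nh}K+\log\frac4\delta\Big)\le\frac{\varepsilon^2}{4\log(4/\delta)}.$$

The last inequality follows from (8).

Multiply (A6) over $n$ and take $u=2\log(4/\delta)/\varepsilon\ge1$. On the event above, $\frac{u(u+1)}2\sum_nv_n\le u\varepsilon/2$. Markov's inequality gives

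$$\mathbb P\Big(\sum_n\mathcal L_n>\varepsilon\Big)\le\frac\delta4+e^{-u\varepsilon/2}=\frac\delta2.$$

So the modified transcripts satisfy the DP inequality with parameters $(\varepsilon,\delta/2)$. Undoing the modification adds at most $(1+e)\delta/16<\delta/2$. The ordered pair of neighbors was arbitrary. ∎

### A.5 Proof of Theorem 5.1

We use a fingerprinting argument based on integration by parts [21], together with the duplication of inputs from [20]. Related bounds for weakly accurate estimators appear in [22].

**The instance.** Take $d=\lceil C(N(\Gamma+D)+\log K)\rceil$ with $C$ large. Form $R=\lfloor K/m\rfloor$ groups with sizes between $m$ and $2m$. Put $k=\lfloor\log(1/\delta)/(2\varepsilon)\rfloor$, so that $1\le k\le m$. Split each group into at most $3m/k$ blocks of at most $k$ clients.

Let $\varsigma=144$, and fix public points $a_1,\dots,a_R$ on a line through the origin, with spacing $11\varsigma\sqrt d$ and $a_1=0$. Draw independent centers $\vartheta_g\sim\mathcal N(a_g,\varsigma^2I)$. Every client in block $j$ of group $g$ receives the mean

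$$\mu_{gj}=\vartheta_g+sz_{gj},\qquad z_{gj}\sim\mathcal N(0,I),\qquad s=\tfrac14\sqrt{D/d}.$$

With probability at least $0.99$, all $\|z_{gj}\|$ lie in $[\sqrt d/2,2\sqrt d]$ and all $\|\vartheta_g-a_g\|\le2\varsigma\sqrt d$. Call such a draw *regular*. It is a Gaussian $(m,D)$-federation. We clip the mechanism's inputs at $B=CK\sqrt d$, which does not affect regular draws.

**Step 1: A faithful dataset locates a center.** Fix a regular draw. Let $E$ be the event that the points $\tilde x_n$ can be assigned groups $g(n)$ so that the matrix with columns $\tilde x_n-\vartheta_{g(n)}$ has operator norm at most $3\sqrt d$.

A standard $d\times N$ Gaussian matrix has norm at most $2\sqrt d+\sqrt N$ except with probability $e^{-d/2}$. The offsets $sz_{gj}$ add at most $\sqrt{ND}/2$. So $E$ fails with probability at most $e^{-d/2}$ under $(Q^\star)^{\otimes N}$. By (F2), it fails with probability at most $0.1$ under the law of $\tilde x$. On $E$, the public point nearest to $\tilde x_n$ is $a_{g(n)}$.

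With probability at least $0.9$, at most $N/8$ indices have $x_n\ne\tilde x_n$. Call these indices *corrupted*, and treat an output $\bot$ as the origin.

Assign each $x_n$ to its nearest public point. Choose a uniformly random index, let $\hat g$ be its group, and let $I$ be the set of indices in that group. Given the two events above, at most a quarter of $I$ is corrupted with probability at least $1/2$. Also, $|I|\ge n_0:=\max\{1,N/(8R)\}$ with probability at least $7/8$.

As in resilient estimation [23], choose any $\hat\vartheta$ for which some three quarters of $I$ give a matrix with columns $x_n-\hat\vartheta$ of norm at most $3\sqrt d$. Set $\hat\vartheta=0$ if there is none. On the events above, $\vartheta_{\hat g}$ is such a point. The index sets of any two such points share half of $I$. Averaging the shared columns gives

$$\|\hat\vartheta-\vartheta_{\hat g}\|\le6\sqrt{2d/|I|}\le r:=9\sqrt{d/n_0}. \tag{A7}$$

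Overall, (A7) holds with probability at least $0.99\cdot0.8\cdot\frac38>\frac14$. The pair $(\hat g,\hat\vartheta)$ is a post-processing of the private output.

**Step 2: Locating a center creates correlation.** Let $\Pi$ be the projection onto the ball of radius $r$. Its divergence is $d$ inside the ball and nonnegative outside. Put

$$\psi_g=\mathbf 1\{\hat g=g\}\,\Pi(\vartheta_g-\hat\vartheta).$$

Integrate by parts in $\vartheta_g$, holding the block means and all algorithmic randomness fixed. Summing over $g$,

$$\frac d4\le\sum_g\mathbb E\,\mathrm{div}_{\vartheta_g}\psi_g=\sum_g\mathbb E\Big\langle\psi_g,\ \frac{\vartheta_g-a_g}{\varsigma^2}-\frac1s\sum_jz_{gj}\Big\rangle.$$

The prior terms total at most $r\,\mathbb E\max_g\|\vartheta_g-a_g\|/\varsigma^2\le2r\sqrt d/\varsigma\le d/8$. Therefore

$$\frac{ds}8\le\sum_{g,j}\mathbb E|\langle\psi_g,z_{gj}\rangle|. \tag{A8}$$

**Step 3: Privacy limits correlation.** Let $p_g=\Pr(\hat g=g)$. Resample the mean of block $j$ in group $g$, and rerun the mechanism. The resulting vector $\psi_g'$ is independent of $z_{gj}$, has norm at most $r$, and is nonzero with probability at most $p_g$.

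The two inputs differ in at most $k$ clients, and $e^{k\varepsilon}\le\delta^{-1/2}$. Group privacy, applied conditionally on all the Gaussian variables, gives

$$\Pr\big(|\langle\psi_g,z_{gj}\rangle|>rt\big)\le\min\big\{p_g,\ 2p_g\delta^{-1/2}e^{-t^2/2}+k\sqrt\delta\big\}.$$

Integrate over $0<t\le2\sqrt d$. For larger $t$, use $|\langle\psi_g,z_{gj}\rangle|\le r\|z_{gj}\|$. We obtain

$$\mathbb E|\langle\psi_g,z_{gj}\rangle|\le Cr\Big(p_g\sqrt{\log(1/\delta)}+k\sqrt{\delta d}+e^{-d/2}\Big).$$

Our choices give $Rk\sqrt{\delta d}\le C$ and $Re^{-d/2}\le1$. Since $\sum_gp_g=1$, inequality (A8) becomes $ds\le C(m/k)\,r\sqrt{\log(1/\delta)}$. Substituting the values of $s$, $k$ and $r$,

$$n_0\le\frac{C\varepsilon^2m^2}{D\log(1/\delta)}.$$

Both parts of (9) follow, because $n_0\ge Nm/(8K)$ and $n_0\ge1$.

**Step 4: Distortion.** Use the same construction with blocks of size one. Let $E'$ be the set of points $x$ such that

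$$\langle x-\vartheta_g,z_{gj}\rangle>\tfrac1{100}\sqrt D\,\|x-\vartheta_g\|\quad\text{for some }g,j.$$

For a regular draw and $x\sim\mathcal N(\mu_{gj},I)$, the inner product is at least $s\|z_{gj}\|^2/2\ge\sqrt{Dd}/32$, and $\|x-\vartheta_g\|\le3\sqrt d$, except with probability $2e^{-cD}$. Thus $Q^\star(E')\ge1-2e^{-cD}$.

The resampling argument of Step 3 shows that a uniformly chosen output lies in $E'$ with probability at most $K(e^{1-cD}+\delta)$. This is at most $0.1$ when $D\ge C\log(2K)$. For some regular draw, a uniformly chosen $\tilde x_n$ therefore misses $E'$ with probability at least $1/2$.

By superadditivity and convexity, the law of this $\tilde x_n$ has KL divergence at most $\Gamma$ from $Q^\star$. Now (F2) and $\Gamma\ge1$ give $\Gamma\ge cD$. ∎

## Appendix B: Discretization

**Proposition B.1.** *Replace (5) by its Euler scheme with $n$ substeps per round, and take the maxima in (4) over grid points only. For some $n$ polynomial in $B,K,T,N,|\mathcal Y|$ and $1/\delta$, this changes the transcript by at most $\delta$ in total variation on every input. The guarantees above then hold with $(\varepsilon,5\delta)$-DP and an additional total variation error of $\delta$.*

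*Proof.* Interpolate the Euler scheme as an Itô process with piecewise constant drift $\hat b$, and evaluate both schemes on the same path. The likelihoods (3) are exact at grid points, because the predictions are constant within rounds.

Except with probability $\delta/(16N)$, every $\log L_{iy}$ oscillates by at most

$$\omega=C\Big(B\sqrt{\log(K|\mathcal Y|TNn/\delta)/n}+B^2/n\Big)$$

within each substep. Take $n$ large enough that $\omega$ is below a small absolute constant. Stop at $\bar\tau$, or earlier if this oscillation bound fails.

Until then, each $\log r_i$ differs from its grid version by at most $2\omega$. So $H$ and the $\phi_i$ differ from their grid versions by at most $C\omega$. Only clients with $L_i\le4F/h$ have positive weight in either scheme, and their likelihoods total at most $5F\le5S$. Hence $\|\bar b-\hat b\|\le CB\omega$.

By Girsanov's theorem and Pinsker's inequality, the stopped paths are within total variation $CB\sqrt T\omega$. The sparse vector argument bounds the distance between the abort indices by $C\Lambda\omega$. After $\tau$, both schemes abort at the next test unless some $|\zeta_k|\ge1/16$.

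Over all trajectories, the distance is at most $CN(B\sqrt T+\Lambda)\omega+\delta/2$. This is at most $\delta$ for polynomial $n$. The additive privacy parameter becomes $\delta+(1+e^\varepsilon)\delta\le5\delta$. ∎
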